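\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Limits of inference without smoothing]{The limits of inference without smoothing in heteroskedastic panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hidalgo and Schafgans showed that the slope of a large dependent panel can be studentized without a bandwidth. We determine how much heteroskedasticity such inference can bear. Our errors are a stationary, nondegenerate Gaussian array with absolutely summable covariances, multiplied by unknown scales bounded away from zero and infinity. The regressor is scalar, bounded and, together with the scales, weakly dependent. We require validity uniformly over all such error laws, with no rate of decay for the covariances. The variance of least squares can be estimated in this sense if and only if the covariance between regressor and scale vanishes asymptotically. A cluster estimator weighted by absolute residuals then succeeds, however rough the scales are. When the scale is a function $\sigma(x)$ of an identically distributed regressor, we find the sharp efficiency bound at white noise for all uniformly valid studentized estimators. It is the variance of weighted least squares with $\sigma(x)$ as an extra regressor. If $\sigma$ is affine and nonconstant, as with a binary regressor and unequal variances, the bound is infinite, and a test whose null rejection probability tends uniformly to $\alpha$ has local power at most $2\alpha$ at white noise. For each non-affine $\sigma$, one and the same tuning-free instrumental variable procedure is uniformly valid.
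\end{abstract}

\maketitle

\section{\textbf{INTRODUCTION}}

Standard errors that allow for serial correlation of unknown form usually rest on a smoothed estimate of a spectral density, as in Andrews (1991) or, for panels, Driscoll and Kraay (1998). Robinson (1998) noticed that the smoothing can be avoided for slope parameters when regressors and errors are independent and stationary. The relevant variance is then an integral of the error spectrum, and can be estimated at the parametric rate. Hidalgo and Schafgans (2021), henceforth HS, carried this idea to panels with $n$ units, $T$ periods, two-way fixed effects and no ordering of the units.

The weak point of the approach is heteroskedasticity. Write the error as $\sigma_{pt}u_{pt}$, with $u$ stationary. HS indicate how to handle scales that are the product of a unit term and a period term. For $\sigma_{pt}=\sigma(x_{pt})$ they state that the function $\sigma$ would have to be estimated nonparametrically, at the cost of a bandwidth, and they outline a plug-in version of their estimator. We show that the obstacle lies elsewhere. The scales need not be estimated, but for some scale functions the method cannot be rescued even when $\sigma$ is known.

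To prove a lower bound we must say what inference without smoothing is. We ask for validity uniformly over a class of error laws that bounds the sum of the absolute autocovariances but not the lags at which they occur. The spectral densities in this class have no common modulus of continuity, so that there is no smoothness to exploit. Under homoskedasticity a cluster estimator of the HS type meets the requirement, see Remark \ref{R:homo}. For Gaussian $u$, a bounded, weakly dependent and identically distributed scalar regressor, and $\sigma$ bounded away from zero and infinity, exactly one of three cases occurs.

\begin{enumerate}
\item $\Cov(x,\sigma(x))=0$. The variance of least squares can be estimated with error $O_p(n^{-1/2}+T^{-1/2})$, with no tuning parameter, no regularity of $\sigma$ and no restriction on $n/T$. It suffices to weight the regressor autocovariances in the cluster estimator by absolute residuals.
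\item $\Cov(x,\sigma(x))\neq0$ and $\sigma$ is not affine. The variance of least squares has no uniformly consistent estimator. A tuning-free instrumental variable estimator nevertheless gives uniformly valid inference at rate $(nT)^{1/2}$.
\item $\sigma$ is affine and nonconstant. Every test whose null rejection probability tends uniformly to $\alpha$ has local power at most $2\alpha$ at white noise.
\end{enumerate}

The last case is the linear scale model of Koenker and Bassett (1982). It includes every binary regressor whose two values carry different error variances. The three cases are governed by one efficiency bound, which we show to be attained. Our results on least squares also cover scales that are not functions of the regressor.

That a long-run variance cannot be estimated uniformly without smoothness is well known, see P\"otscher (2002). Our first lower bound uses the classical two-point argument for spectral densities, see Samarov (1977). Preinerstorfer and P\"otscher (2016) and P\"otscher and Preinerstorfer (2018) study the size of autocorrelation robust tests over rich classes of spectra, and the former repair tests by adding artificial regressors. Our second lower bound uses completeness of the normal scale family, in the spirit of Dantzig (1940). It shows that the price of one particular artificial regressor, $\sigma(x)$, must be paid by every uniformly valid studentized estimator. On the constructive side, Zhao and Li (2013) allow unknown scales together with serial dependence, but they choose a block length and restrict the total variation of the scales. Giraitis, Kapetanios and Li (2024) allow very general scales in settings where White's standard errors suffice. The use of absolute residuals as proxies for scales goes back to Glejser (1969). We know of no earlier bandwidth-free consistent variance estimator that allows serial dependence together with unstructured scales related to the regressor.

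Section 2 gives the conditions, the two lower bounds and the weighted cluster estimator. Section 3 describes the instrumental variable scheme. Section 4 gives a result for non-Gaussian, strongly dependent errors, and Section 5 concludes. The proofs are in Appendix A and rely on lemmas collected in Appendix B.

\section{\textbf{THE REGULARITY CONDITIONS AND MAIN RESULTS}}

We consider
\begin{equation}\label{model}
y_{pt}=\beta x_{pt}+\eta_p+\vartheta_t+v_{pt},\qquad v_{pt}=\sigma_{pt}u_{pt},\qquad p\le n,\ t\le T,
\end{equation}
with $x_{pt}$ scalar. The pair of arrays $\mathcal D=(x,\sigma)$ is called the design. Arrays are treated as vectors of length $N=nT$, and $\tilde z$ is the array $z$ after the two-way within transformation. We put
\[
\delta=n^{-1/2}+T^{-1/2},\qquad T_h=T-|h|,\qquad \gamma_{pq}(h)=E(u_{pt}u_{q,t+h}).
\]
A sum over $t$ that involves $t+h$ runs over the $T_h$ admissible values. Limits are taken along any sequence with $\min(n,T)\to\infty$.

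The least squares estimator is $\hat\beta=\tilde x'y/\tilde x'\tilde x$, with residuals $\hat v=\tilde y-\hat\beta\tilde x$. For an array $z$ determined by the design, let
\begin{equation}\label{phi}
\Phi(z)=\frac1N\Var(z'v\mid\mathcal D)=\frac1N\sum_{p,q,h}\gamma_{pq}(h)\sum_t z_{pt}z_{q,t+h}\sigma_{pt}\sigma_{q,t+h}.
\end{equation}
To studentize $\hat\beta$ we need $\Phi=\Phi(\tilde x)$. Fix constants $K>1$ and $L\ge1$.

\begin{description}
\item[Condition A1] \emph{The $n$-vector process $\{(u_{1t},\dots,u_{nt})\}_{t\in\mathbb Z}$ is zero mean, stationary, Gaussian and independent of the design. The covariance matrix of the $N$ sample errors has eigenvalues at least $1/K$, and}
\begin{equation}\label{class}
\max_p\sum_{q=1}^n\sum_{|h|<T}|\gamma_{pq}(h)|\le K .
\end{equation}

\item[Condition A2] \emph{We have $1/L\le\sigma_{pt}\le L$. Up to additive unit and period effects, $x_{pt}$ equals a zero mean variable $x^\circ_{pt}$ with $|x^\circ_{pt}|\le L$. With $g_{pt}=x^\circ_{pt}\sigma_{pt}$:}

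\noindent(\textbf{i}) \emph{$Eg_{pt}=\mu_p$ does not depend on $t$;}

\noindent(\textbf{ii}) \emph{the covariance matrices of $x^\circ$ and $g$ have absolute row sums at most $L$, and $\Var(\sum_tg_{pt}g_{q,t+h})\le LT_h$ for all $p,q,h$;}

\noindent(\textbf{iii}) \emph{the event $\mathcal E=\{\tilde x'\tilde x\ge N/L\}$ has probability tending to one.}

\item[Condition A3] \emph{Each $x_{pt}$ has the law of a fixed, bounded, nondegenerate variable $x$, and $\sigma_{pt}=\sigma(x_{pt})$ for a fixed measurable function $\sigma$ with values in $[1/L,L]$. For every measurable $f$ with $|f|\le1$, the covariance matrix of $\{f(x_{pt})\}$ has absolute row sums at most $L$, and $\Var(\sum_tf(x_{pt})f(x_{q,t+h}))\le LT_h$ for all $p,q,h$.}
\end{description}

We write $\mathcal U$ for the class of error laws in A1. For $\kappa\ge0$, $\mathcal U_\kappa$ is the subclass in which \eqref{class} holds with the extra weight $(1+|h|)^\kappa$, so that $\mathcal U_0=\mathcal U$. \emph{White noise} means that the $u_{pt}$ are independent standard normal variables. As $K$ may be arbitrarily close to one, $\mathcal U$ may be a very small neighbourhood of white noise.

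Some comments are in order. Condition A1 is narrower than Condition C1 of HS in requiring normality and weak cross-sectional dependence. It is wider in imposing neither separability nor a rate of decay. Condition A2 gives the scales no structure: they may vary from cell to cell and be driven by unobserved variables. The number $\mu_p$ is the covariance between regressor and scale for unit $p$. Condition A3 describes conditional heteroskedasticity. Its dependence requirement holds, for instance, if the cells have a dependency graph of bounded degree, which need not be known. It implies A2, with a larger $L$ and $\mu_p=\Cov(x,\sigma(x))$.

Below, $c$ and $C$ are positive constants that depend only on $K$, $L$ and, where relevant, $\kappa$ or the order of a moment. Our first result concerns least squares.

\begin{theorem}\label{T:var}
Assume A2, let $\kappa\ge0$, and suppose that $\bar\mu=n^{-1}\sum_p|\mu_p|\ge C\delta$. Every estimator $\check\Phi$, even one that observes the scales and the errors, satisfies
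\[
\sup_{\mathcal U_\kappa}P\left(|\check\Phi-\Phi|\ge c\,\bar\mu^2\,T^{-\kappa/(2\kappa+1)}\right)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
This and the other theorems are proved in Appendix A.
\end{proof}

Thus a correlation between regressor and scale restores the nonparametric rates of kernel estimation. For $\kappa=0$ it rules out uniform consistency.

\begin{remark}
The failure is easy to see in the plug-in estimator outlined at the end of Section 4 of HS, which applies their frequency domain formula to $\tilde x_{pt}\sigma_{pt}$ and $u_{pt}$. That formula omits frequency zero. Give it the true scales and errors, and let $u$ be white noise. By Parseval's identity its conditional mean is
\[
\Phi-\frac1n\sum_p\Big(\frac1T\sum_t\tilde x_{pt}\sigma_{pt}\Big)^2 .
\]
Under A3 the bias tends to $-\Cov(x,\sigma(x))^2$.
\end{remark}

We might hope to escape Theorem \ref{T:var} by a bootstrap, by self-normalization or by another estimator of $\beta$. The next result covers all of these. Under A3 define
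\begin{equation}\label{info}
I_*=\min_{\theta_0,\theta_1}E\left(\frac{x-\theta_0-\theta_1\sigma(x)}{\sigma(x)}\right)^2 .
\end{equation}
The usual information $I$ for $\beta$ under white noise is the same minimum with $\theta_1=0$. Let $\mathsf N$ be the standard normal distribution function.

\begin{theorem}\label{T:test}
Assume A3 and let $0<\alpha<1/2$. Let $\psi_N(x,y)\in[0,1]$ be tests of $\beta=0$, which may use the function $\sigma$. Suppose that under the null hypothesis $E\psi_N\to\alpha$ uniformly over $\mathcal U$ and over nonrandom effects. Then, under white noise, zero effects and $\beta=bN^{-1/2}$ with $b$ fixed,
\[
\limsup E\psi_N\le\mathsf N\left(\mathsf N^{-1}(2\alpha)+|b|\,I_*^{1/2}\right).
\]
If $\sigma$ is almost surely equal to a nonconstant affine function of $x$, then $I_*=0$ and the bound is $2\alpha$ for every $b$.
\end{theorem}

We call a pair $(\check\beta,\check{\mathsf V})$ \emph{uniformly valid with variance} $\mathsf V\in(0,\infty)$ if it has two properties. First, $N^{1/2}(\check\beta-\beta)/\check{\mathsf V}^{1/2}\to_d\mathcal N(0,1)$ along every sequence of slopes, nonrandom effects and error laws in $\mathcal U$. Second, $\check{\mathsf V}\to_p\mathsf V$ under white noise with zero slope and effects.

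\begin{corollary}\label{C:bound}
Under A3, every uniformly valid pair has $\mathsf VI_*\ge1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T:test} to the one-sided $t$-test. Given the design, the alternative $\beta=bN^{-1/2}$ is a Gaussian shift of bounded length, so $\check{\mathsf V}\to_p\mathsf V$ under it by contiguity. Hence
$\mathsf N^{-1}(\alpha)+b\mathsf V^{-1/2}\le\mathsf N^{-1}(2\alpha)+bI_*^{1/2}$
for all $b>0$. Let $b\to\infty$.
\end{proof}

If $x$ is symmetric about zero and $\sigma$ is even, then $I_*=I$. On the other hand, mild heteroskedasticity can be very costly. For $\sigma(x)=e^{\epsilon x}$, the choice $\theta_1=-\theta_0=1/\epsilon$ shows that $I_*=O(\epsilon^2)$ as $\epsilon\to0$, whereas $I\to\Var(x)$.

\begin{remark}\label{R:C1}
The lower bounds do not come from dropping the separable structure of HS. By Lemma \ref{L:C1}, Theorems \ref{T:var} and \ref{T:test} remain true if $\mathcal U_\kappa$ is restricted to finite moving averages of the form in their Condition C1, with filters that vary across units and depend on $(n,T)$. The bounds do rely on uniformity. They do not exclude tests that are valid for each fixed error law, as in Kiefer, Vogelsang and Bunzel (2000), or conservative tests that use the value of $K$.
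\end{remark}

\subsection{\textbf{Weighted cluster estimator of $\Phi$}}

For $|h|\le T-3$ put
\[
a^\circ_{pq}(h)=\frac{\sum_tz_{pt}z_{q,t+h}\,\sigma_{pt}\sigma_{q,t+h}}{\sum_t\sigma_{pt}\sigma_{q,t+h}} .
\]
In view of \eqref{phi}, someone who knew the scales could estimate $\Phi(z)$ by
\[
\Phi^\circ(z)=\frac1N\sum_{p,q=1}^n\sum_{|h|\le T-3}a^\circ_{pq}(h)\sum_t\hat v_{pt}\hat v_{q,t+h}.
\]
Now $E(|v_{pt}v_{q,t+h}|\mid\mathcal D)=\sigma_{pt}\sigma_{q,t+h}E|u_{pt}u_{q,t+h}|$. The last factor is unknown, but by stationarity it does not depend on $t$, and so it cancels from a ratio. This suggests
\begin{equation}\label{est}
\hat\Phi(z)=\frac1N\sum_{p,q=1}^n\sum_{|h|\le T-3}
\frac{\sum_tz_{pt}z_{q,t+h}\,|\hat v_{pt}\hat v_{q,t+h}|}{\sum_t|\hat v_{pt}\hat v_{q,t+h}|}\ \sum_t\hat v_{pt}\hat v_{q,t+h},
\end{equation}
with $0/0=0$, and $\hat\Phi=\hat\Phi(\tilde x)$. The estimator uses every pair of units and every lag with at least three overlapping periods. It need not be positive. Whenever we studentize with it, it is positive with probability tending to one, and the statistic may be defined arbitrarily otherwise.

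\begin{theorem}\label{T:est}
Assume A1 and $\min(n,T)\ge C$.

\noindent(\textbf{a}) For every nonrandom design and array $z$ with $1/L\le\sigma_{pt}\le L$, $|\tilde x_{pt}|\le4L$, $|z_{pt}|\le4L$ and $\tilde x'\tilde x\ge N/L$,
\[
E\big(\hat\Phi(z)-\Phi^\circ(z)\big)^2\le C\delta^2\qquad\text{and}\qquad E\hat\Phi(z)^2\le C .
\]

\noindent(\textbf{b}) Under A2,
\[
E\big(|\hat\Phi-\Phi|\mathbf 1_{\mathcal E}\big)\le C\Big(\frac1n\sum_p\mu_p^2+\delta\Big).
\]
The same bound holds for $\hat\Phi(\tilde z)-\Phi(\tilde z)$ if $z$ is a function of the design that satisfies the requirements placed on $x^\circ$ in A2, with $\mu_p=E(z_{pt}\sigma_{pt})$.
\end{theorem}

Part (a) says that ignorance of the $N$ scales costs only $O(\delta)$, whatever their pattern. This does not follow from a termwise expansion. There are about $2n^2T$ ratios in \eqref{est}, and the termwise bounds on their second-order remainders add up to order $nT^{-1/2}$. The proof uses instead that the contribution of two distinct units is odd in the residuals of each of them.

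When $\mu_p=\mu$ for all $p$ and $\mu^2\ge\delta$, Theorems \ref{T:var} and \ref{T:est} show that the best uniform error over $\mathcal U$ has exact order $\mu^2$. In general they give the following characterization.

\begin{corollary}\label{C:iff}
Under A2 the following are equivalent: (\textbf{i}) $n^{-1}\sum_p\mu_p^2\to0$; (\textbf{ii}) $\hat\Phi-\Phi\to_p0$ uniformly over $\mathcal U$; (\textbf{iii}) some estimator, possibly using the scales, has that property. When they hold, uniformly over $\mathcal U$,
\[
\frac{\tilde x'\tilde x\,(\hat\beta-\beta)}{(N\hat\Phi)^{1/2}}\to_d\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{T:est}, (i) implies (ii), which implies (iii). As $|\mu_p|\le L^2$, Theorem \ref{T:var} with $\kappa=0$ shows that (iii) implies (i). On $\mathcal E$ we have $\Phi\ge c$, and $\tilde x'v/(N\Phi)^{1/2}$ is standard normal given the design.
\end{proof}

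\begin{remark}\label{R:homo}
With constant scales $\Phi^\circ(\tilde x)$ is feasible. It is the time domain cluster estimator of HS with divisor $T_h$ in the regressor autocovariances and the extreme lags removed. The proof of Theorem \ref{T:est}(b) shows that under A2 it is uniformly consistent over $\mathcal U$.
\end{remark}

\section{\textbf{AN INSTRUMENTAL VARIABLE SCHEME}}

Assume A3. Theorem \ref{T:est} suggests replacing the regressor by an instrument that is uncorrelated with $\sigma(x)$ but correlated with $x$. One can be found without estimating $\sigma$, by treating $|\hat v_{pt}|$ as a second regressor and instrumenting both. Let $\{f_\ell\}$ be a jointly measurable family of functions with $|f_\ell|\le1$. Let $G$ be a finite measure on the index set and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(G)$.

\begin{description}
\item[\emph{STEP 1}] Let $z^\ell$ be the within transformation of $\{f_\ell(x_{pt})\}$. Compute
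\[
\hat m_x(\ell)=\frac1N\sum_{p,t}z^\ell_{pt}x_{pt},\qquad \hat m_\sigma(\ell)=\frac1N\sum_{p,t}z^\ell_{pt}|\hat v_{pt}| .
\]
\item[\emph{STEP 2}] Form
\[
\hat w=\hat m_x-\frac{\langle\hat m_x,\hat m_\sigma\rangle}{\langle\hat m_\sigma,\hat m_\sigma\rangle}\hat m_\sigma,\qquad \hat z=\int\hat w(\ell)z^\ell\,G(d\ell).
\]
\item[\emph{STEP 3}] Compute $\hat\beta_{IV}=\hat z'y/\hat z'x$ and $\hat{\mathsf V}=\hat\Phi(\hat z)/(\hat z'x/N)^2$. The residuals in \eqref{est} remain those of least squares.
\end{description}

\begin{theorem}\label{T:iv}
Assume A3. If $m_x(\ell)=\Cov(f_\ell(x),x)$ and $m_\sigma(\ell)=\Cov(f_\ell(x),\sigma(x))$ are linearly independent in $L^2(G)$, then $(\hat\beta_{IV},\hat{\mathsf V})$ is uniformly valid. When $\sigma$ is not almost surely affine, this holds for each of the following families.

\noindent(\textbf{a}) $f_\ell(x)=\mathbf 1(x\le\ell)$, with $G$ Lebesgue measure on a bounded interval containing the support of $x$.

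\noindent(\textbf{b}) Two functions, proportional to $(x-\theta_0-\theta_1\sigma(x))/\sigma^2(x)$ and $\sigma(x)$, with counting measure, where $(\theta_0,\theta_1)$ attains \eqref{info}. In this case $\mathsf V=1/I_*$.
\end{theorem}

The indicator instruments in (a) are those of Dom\'inguez and Lobato (2004). Since $z^\ell=0$ for $\ell$ outside the sample range, the interval is immaterial, and the procedure involves no choice at all. Its validity is uniform in the error law for each fixed $\sigma$; we do not claim uniformity as $\sigma$ approaches an affine function. The family in (b) requires a guess of $\sigma$ and of the law of $x$. It remains valid under a wrong guess as long as the rank condition holds.

\begin{corollary}
Under A3, a uniformly valid pair exists if and only if $\sigma$ is not almost surely a nonconstant affine function of $x$. The smallest attainable variance is then exactly $1/I_*$.
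\end{corollary}

\begin{proof}
Combine Corollary \ref{C:bound} with Theorem \ref{T:iv}(b). If $\sigma$ is constant, use Corollary \ref{C:iff}: least squares has $\mathsf V=\sigma^2/\Var(x)=1/I_*$.
\end{proof}

\section{\textbf{NON-GAUSSIAN AND STRONGLY DEPENDENT ERRORS}}

The cancellation behind \eqref{est} uses only stationarity. To illustrate, we consider a setting close to the multiplicative design in Section 4 of HS, where the regressor has zero mean given the scales and its variance may be related to them. We condition on the scales.

\begin{description}
\item[Condition A4] (\textbf{i}) \emph{The scales are nonrandom and lie in $[1/L,L]$. Up to additive unit and period effects, $x$ equals $x^\circ=H\varepsilon$. The $\varepsilon_j$ are independent, with zero mean, unit variance and $E\varepsilon_j^4\le L$. The matrix $H$ is nonrandom, with absolute row and column sums at most $L$, and $\max_p\sum_{q,h}\max_t|\Cov(x^\circ_{pt},x^\circ_{q,t+h})|\le L$.}

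\noindent(\textbf{ii}) \emph{The vector process $u$ is zero mean, strictly stationary and independent of $\varepsilon$ and the design, with $Eu_{pt}^8\le L$. Uniformly in all free indices,
\[
\frac1n\sum_q|\gamma_{pq}(h)|\to0\quad\text{and}\quad\frac1T\sum_{k=0}^{T-1}|\Cov(w_0,w_k)|\to0,
\]
where $w_t$ is any of $u_{pt}$, $u_{pt}u_{q,t+h}$ and $|u_{pt}u_{q,t+h}|$.}

\noindent(\textbf{iii}) \emph{$E\Phi\ge1/L$.}
\end{description}

Part (ii) permits long memory of the errors in both dimensions.

\begin{proposition}\label{P:ng}
Assume A4, and compute $\hat\Phi$ with the residuals $\tilde v=\tilde y-\beta\tilde x$ at the true slope in place of $\hat v$. Then $\hat\Phi-E\Phi\to_p0$ and $\tilde x'\tilde v/(N\hat\Phi)^{1/2}\to_d\mathcal N(0,1)$.
\end{proposition}

Hence, under A4, the score test has the correct asymptotic level for arbitrary scale arrays, with no product structure.

\section{\textbf{CONCLUSIONS}}

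In the Gaussian panel model studied here, inference without smoothing is limited by the relation between scale and regressor, and not by the complexity of the scale. Multiplication by $\sigma(x)$ turns the zero-frequency component of the errors into an omitted regressor proportional to $\sigma(x)$. The variance of that component cannot be learned without smoothness, so the regressor has to be projected out. This is possible unless $\sigma$ is affine and nonconstant, and at white noise it raises the best attainable variance from $1/I$ to $1/I_*$.

We have not determined whether the term $n^{-1/2}$ in Theorem \ref{T:est} is needed, or whether that theorem extends to non-Gaussian errors. Our lower bounds use heterogeneous dynamics and do not cover the homogeneous case, Condition C4 of HS. We have not studied finite sample behaviour by simulation.

\bigskip
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
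\begin{center}{\large\textbf{Appendix A: PROOF OF MAIN RESULTS}}\end{center}

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Cells are denoted by $i,j$ and triples $(p,q,h)$ by $\nu$. The within transformation is $I-P_0$, where $P_0$ is an orthogonal projection with diagonal entries at most $\delta^2$. So, if a zero mean array $z$ has a covariance matrix of norm at most $C$,
\begin{equation}\label{within}
\|\tilde z_i-z_i\|_2\le C\delta .
\end{equation}
Both lower bounds use the Gaussian laws with covariances
\begin{equation}\label{lf}
\gamma_{pq}(h)=\mathbf 1(p=q,h=0)+\frac{\omega}{n}\,l_pl_q\Big(1-\frac{|h|}m\Big)_+,\qquad l_p=\pm1 .
\end{equation}
They arise by adding $n^{-1/2}l_p\zeta_t$ to white noise, where $\zeta_t=(\omega/m)^{1/2}\sum_{k=0}^{m-1}\xi_{t-k}$ and the $\xi_t$ are further independent standard normal variables.

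\subsection*{\textbf{PROOF OF THEOREM \ref{T:var}}}

Let $\epsilon=\min(K-1,1/2)$, $m=\lceil T^{1/(2\kappa+1)}\rceil\le T$ and $\omega=\epsilon m^{-\kappa-1}$. Choose $l_p$ with $l_p\mu_p=|\mu_p|$. We compare white noise with \eqref{lf}. The weighted covariance sum of the latter is at most $1+\omega m^{\kappa+1}\le K$, so both laws are in $\mathcal U_\kappa$.

Write the second covariance matrix as $I+\Gamma$, where $\Gamma$ is positive semidefinite. Its Kullback--Leibler divergence from white noise is
\[
\tfrac12\{\tr\Gamma-\log\det(I+\Gamma)\}\le\tfrac14\|\Gamma\|_F^2\le\tfrac14T\omega^2m\le\tfrac14\epsilon^2 .
\]
By Pinsker's inequality the total variation distance is below $1/3$.

Put $b_t=n^{-1}\sum_pl_p\tilde x_{pt}\sigma_{pt}$ and $\hat\mu=T^{-1}\sum_tb_t$. The two values of $\Phi$ differ by $T^{-1}\Var(\sum_tb_t\zeta_t\mid\mathcal D)$. The sum involves at most $2T$ of the $\xi_t$, and their coefficients add up to $(\omega m)^{1/2}T\hat\mu$. By the Cauchy--Schwarz inequality the difference is at least $\omega m\hat\mu^2/2=\epsilon m^{-\kappa}\hat\mu^2/2$.

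Given the design, the probabilities under the two laws that $\check\Phi$ errs by at least half this amount add up to at least $2/3$. By A2 and \eqref{within}, $\|\hat\mu-\bar\mu\|_2\le C\delta$. So $P(\hat\mu\ge\bar\mu/2)\ge3/4$ once $\bar\mu/\delta$ exceeds a large constant. Integrating over the design and using $m\le2T^{1/(2\kappa+1)}$ completes the proof. \hfill$\square$

\subsection*{\textbf{PROOF OF THEOREM \ref{T:test}}}

Fix $b$ and a minimizer $(\theta_0,\theta_1)$ in \eqref{info}. With $\varepsilon$ white noise independent of the design, let $\pi_N(d)$ be the rejection probability when
\begin{equation}\label{shift}
y_{pt}=b\theta_0N^{-1/2}+\sigma(x_{pt})\big(\varepsilon_{pt}+dN^{-1/2}\big).
\end{equation}
The laws for $d$ and $d'$ are within $|d-d'|$ in total variation, so $\pi_N$ is $1$-Lipschitz. Pass to a subsequence along which the power tends to its upper limit and $\pi_N$ converges pointwise to a continuous function $\pi$ with values in $[0,1]$.

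Now let $d$ be an independent $\mathcal N(0,\varsigma)$ variable, with $0<\varsigma\le(K-1)/2$. Then \eqref{shift} is a null model whose errors are in $\mathcal U$. Their sample law is also the total variation limit, as $m\to\infty$, of the laws \eqref{lf} with $l_p=1$ and $\omega=\varsigma/T$, all of which are in $\mathcal U$. This is what Remark \ref{R:C1} needs. By the hypothesis on the tests and dominated convergence,
\[
\int_0^\infty\{\pi(d)+\pi(-d)-2\alpha\}e^{-d^2/(2\varsigma)}\,\mathrm dd=0,\qquad 0<\varsigma\le(K-1)/2 .
\]
This is a Laplace transform in the variable $d^2$ which vanishes on a half-line. Hence $\pi(d)+\pi(-d)=2\alpha$ for all $d$, and in particular $\pi(b\theta_1)\le2\alpha$.

Given the design, the alternative and the law \eqref{shift} with $d=b\theta_1$ are Gaussian with the same covariance. Their squared Mahalanobis distance is $b^2I_N$, where
\[
I_N=\frac1N\sum_i\Big(\frac{x_i-\theta_0-\theta_1\sigma(x_i)}{\sigma(x_i)}\Big)^2\to_pI_*
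\]
by A3. Let $\varpi$ be the conditional rejection probability under \eqref{shift} with $d=b\theta_1$. By the Neyman--Pearson lemma the conditional power is at most $\mathsf N(\mathsf N^{-1}(\varpi)+|b|I_N^{1/2})$. This expression is continuous, increasing and concave in $\varpi$, and $1$-Lipschitz in $|b|I_N^{1/2}$. Since $E\varpi\to\pi(b\theta_1)\le2\alpha$, Jensen's inequality gives the bound. Finally, $I_*=0$ exactly when $x=\theta_0+\theta_1\sigma(x)$ almost surely, and then $\theta_1\neq0$ because $x$ is nondegenerate. \hfill$\square$

\subsection*{\textbf{PROOF OF THEOREM \ref{T:est}}}

We use $\Lambda$, $\Lambda^\circ$ and $\lambda'$ from Lemma \ref{L:res}. For a fixed design and a nonrandom symmetric matrix $Q$,
\begin{equation}\label{quad}
E(\hat v'Q\hat v)=\tr(Q\Lambda),\qquad\Var(\hat v'Q\hat v)\le2\|\Lambda\|^2\|Q\|_F^2 .
\end{equation}
As $\Lambda$ has bounded absolute row sums, $\|N^{-1}\hat v'Q\hat v\|_2\le C\max_{i,j}|Q_{ij}|$.

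We begin with (a). Let
\[
\bar a_\nu=\frac{\sum_tz_{pt}z_{q,t+h}E|\hat v_{pt}\hat v_{q,t+h}|}{\sum_tE|\hat v_{pt}\hat v_{q,t+h}|},
\]
and let $\bar\Phi(z)$ be $\Phi^\circ(z)$ with $\bar a_\nu$ in place of $a^\circ_\nu$. Lemmas \ref{L:mean} and \ref{L:variance} give $\|\hat\Phi(z)-\bar\Phi(z)\|_2\le C\delta$.

By stationarity, replacing $\hat v$ by $v$ turns $\bar a_\nu$ into $a^\circ_\nu$. By Lemma \ref{L:res} this changes the numerator and denominator by at most $CT_h\delta$, and by Lemma \ref{L:mom} the denominator is at least $cT_h$. So $|\bar a_\nu-a^\circ_\nu|\le C\delta$, and \eqref{quad} yields $\|\bar\Phi(z)-\Phi^\circ(z)\|_2\le C\delta$. Since $|a^\circ_\nu|\le C$, it also yields $\|\Phi^\circ(z)\|_2\le C$. This proves (a).

For (b), part (a) applies conditionally on each design in $\mathcal E$, so it remains to compare $\Phi^\circ(\tilde x)$ with $\Phi$. Write $\Phi^\circ(\tilde x)=N^{-1}\hat v'Q\hat v$, where $Q$ has entries $a^\circ_\nu$. Then $N^{-1}\tr(Q\Lambda^\circ)$ is exactly \eqref{phi} without the lags $|h|\ge T-2$, which contribute at most $C/T$. By \eqref{quad},
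\begin{equation}\label{oracle}
E\big(|\Phi^\circ(\tilde x)-\Phi|\mathbf 1_{\mathcal E}\big)\le\frac CT+\frac1N\sum_\nu T_h\lambda'_\nu\|a^\circ_\nu\|_2+\frac CN\Big(\sum_\nu T_h\|a^\circ_\nu\|_2^2\Big)^{1/2}.
\end{equation}
Put $\chi_\nu=T_h^{-1}\sum_t|\Cov(g_{pt},g_{q,t+h})|$, so that $\chi_\nu\le L$ and $\sum_\nu T_h\chi_\nu\le LN$. Condition A2 and \eqref{within} give
\[
\|a^\circ_\nu\|_2\le C\big(|\mu_p\mu_q|+\chi_\nu+T_h^{-1/2}+\delta\big).
\]
Let $\mu^{(2)}=n^{-1}\sum_p\mu_p^2$. The kernel $\lambda'$ is symmetric, has bounded row sums and is at most $C\delta^2$. So the four terms contribute at most $C$ times $\mu^{(2)}$, $\delta^2$, $T^{-1/2}$ and $\delta$ to the first sum in \eqref{oracle}. There are fewer than $2n^2T$ triples, so they contribute at most $C$ times $\mu^{(2)}$, $N^{-1/2}$, $T^{-1/2}$ and $\delta$ to the last term. This proves (b). The argument is unchanged with $z$ in place of $x^\circ$. \hfill$\square$

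\subsection*{\textbf{PROOF OF THEOREM \ref{T:iv}}}

The $t$-ratio does not depend on $\beta$ or the effects. Take any sequence of laws in $\mathcal U$, enlarge $L$ as needed and work on $\mathcal E$.

By A3 and \eqref{within}, $\|\hat m_x(\ell)-m_x(\ell)\|_2\le C\delta$ uniformly in $\ell$. By \eqref{within} and Lemma \ref{L:res}, $\hat m_\sigma(\ell)$ is within $C\delta$ in $L^2$ of
\[
\frac1N\sum_i\{f_\ell(x_i)-Ef_\ell(x)\}\sigma(x_i)|u_i| .
\]
Given $u$, this has mean $\bar u\,m_\sigma(\ell)$, where $\bar u=N^{-1}\sum_i|u_i|$, and variance at most $CN^{-2}\sum_iu_i^2$. Also $E\bar u\ge c$, and $\Var(\bar u)\le C/N$ by \eqref{poinc}. Thus $\hat m_x\to_pm_x$ and $\hat m_\sigma/\bar u\to_pm_\sigma$ in $L^2(G)$.

Rescaling $\hat m_\sigma$ does not affect $\hat w$. Hence $\hat w\to_pw$ in $L^2(G)$, where $w\ne0$ is the component of $m_x$ orthogonal to $m_\sigma$. The bounded function $f=\int w(\ell)f_\ell\,G(d\ell)$ satisfies
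\[
\Cov(f(x),\sigma(x))=\langle w,m_\sigma\rangle=0,\qquad\Cov(f(x),x)=\langle w,w\rangle>0 .
\]
Let $z$ be the within transformation of $\{f(x_{pt})\}$, so that $\hat z-z=\int(\hat w-w)(\ell)z^\ell\,G(d\ell)$.

The map $z\mapsto\hat\Phi(z)$ is a quadratic form. By Theorem \ref{T:est}(a) and polarization, its bilinear form at $(z^\ell,z^{\ell'})$ has second moment at most $C$ on $\mathcal E$. The same is true of $N^{-1/2}z^{\ell\prime}v$. The Cauchy--Schwarz inequality in $L^2(G\otimes G)$ and $L^2(G)$ therefore gives
\[
\hat\Phi(\hat z)=\hat\Phi(z)+o_p(1),\qquad N^{-1/2}\hat z'v=N^{-1/2}z'v+o_p(1).
\]
Theorem \ref{T:est}(b), applied to $f(x_{pt})-Ef(x)$, gives $\hat\Phi(z)=\Phi(z)+o_p(1)$. Moreover $\Phi(z)\ge cz'z/N\to_pc\Var f(x)>0$, and $z'v/(N\Phi(z))^{1/2}$ is conditionally standard normal. Since $\hat z'x/N=\langle\hat w,\hat w\rangle\to_p\langle w,w\rangle$, the $t$-ratio equals $\hat z'v/(N\hat\Phi(\hat z))^{1/2}$ and is asymptotically standard normal. Under white noise $\Phi(z)=N^{-1}\sum_iz_i^2\sigma_i^2$, so that
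\begin{equation}\label{V}
\hat{\mathsf V}\to_p\frac{E\{(f(x)-Ef(x))^2\sigma^2(x)\}}{\Cov(f(x),x)^2}.
\end{equation}

For (a), suppose that $k_1m_x+k_2m_\sigma=0$ almost everywhere. By right continuity, $k_1x+k_2\sigma(x)$ is uncorrelated with $\mathbf 1(x\le\ell)$ for every $\ell$, and hence is almost surely constant. This forces $k_1=k_2=0$.

For (b), let $f_*=(x-\theta_0-\theta_1\sigma)/\sigma^2$. The normal equations for \eqref{info} give $Ef_*=E(f_*\sigma)=0$ and $E(f_*x)=E(f_*^2\sigma^2)=I_*>0$. So $m_\sigma$ has zero first and nonzero second coordinate, while $m_x$ has nonzero first coordinate. The two are linearly independent, $f$ is proportional to $f_*$, and \eqref{V} equals $1/I_*$. \hfill$\square$

\subsection*{\textbf{PROOF OF PROPOSITION \ref{P:ng}}}

By A4(ii), $\max_i\|\tilde v_i-v_i\|_2\to0$ and $\|\tilde v_i\|_8\le C$. Moreover, uniformly over $\nu$ and nonrandom weights $|b_t|\le1$,
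\begin{equation}\label{lln}
E\Big|\sum_tb_t\big(|\tilde v_{pt}\tilde v_{q,t+h}|-E|v_{pt}v_{q,t+h}|\big)\Big|=o(T).
\end{equation}
The same holds for the signed products, and with $v$ in place of $\tilde v$.

Let $\hat B_\nu$ and $\hat D_\nu$ be the sums over $t$ of the signed and absolute products of $\tilde v$. Then $\hat\Phi=N^{-1}\tilde x'Q\tilde x$, where $Q_{ij}=|\tilde v_i\tilde v_j|\hat B_\nu/\hat D_\nu$ for $i=(p,t)$, $j=(q,t+h)$ and $|h|\le T-3$. Let $S$ be the covariance matrix of $\tilde x$. The convolution argument of Lemma \ref{L:res} gives $|S_{ij}|\le\chi_\nu$ for some positive numbers with $\sum_\nu\chi_\nu\le Cn$.

We have $E(\hat\Phi\mid u)=N^{-1}\sum_\nu\chi_\nu\hat A_\nu\hat B_\nu/\hat D_\nu$, where $\hat A_\nu=\sum_t(S_{ij}/\chi_\nu)|\tilde v_i\tilde v_j|$. The map $(A,B,D)\mapsto AB/D$ is Lipschitz on the convex cone $|A|,|B|\le D$. By \eqref{lln} we may replace its arguments by their expectations computed with $v$, at a total cost of $o_p(1)$. By stationarity the result is $N^{-1}\sum_{i,j}S_{ij}E(v_iv_j)+O(T^{-1})=E\Phi+o(1)$.

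Next, $\Var(\hat\Phi\mid u)\le CN^{-2}\|Q\|_F^2$. By H\"older's inequality and $|\hat B_\nu|\le\hat D_\nu$, the contribution of $\nu$ to $\|Q\|_F^2$ is at most $|\hat B_\nu|^{2/3}(\sum_t\tilde v_i^4\tilde v_j^4)^{1/3}$. Its mean is at most $CT(|\gamma_{pq}(h)|+o(1))^{2/3}$. Summing over $\nu$ and using A4(ii) gives $E\|Q\|_F^2=o(N^2)$. Hence $\hat\Phi-E\Phi\to_p0$.

Given $u$, $N^{-1/2}\tilde x'\tilde v=N^{-1/2}\sum_j\varepsilon_j(H'\tilde v)_j$ is a sum of independent variables. Its variance is $N^{-1}v'Sv=E\Phi+o_p(1)$, by the signed version of \eqref{lln}. Since $H'$ is bounded on $\ell^4$, the sum of the fourth moments is at most $CN^{-2}\sum_i\tilde v_i^4\to_p0$. Lyapunov's theorem concludes the proof. \hfill$\square$

\bigskip
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\begin{center}{\large\textbf{Appendix B: LEMMAS}}\end{center}

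\begin{lemma}\label{L:C1}
For $|h|<T$, the covariances \eqref{lf} are those of a process $u_{pt}=\sum_{k\ge0}d_k(p)\xi_{p,t-k}$ with finitely many nonzero coefficients. Here $\xi_{pt}=\varepsilon_{pt}+(\omega m/n)^{1/2}l_p\varepsilon_{0t}$, and the $\varepsilon_{pt}$, $0\le p\le n$, are independent standard normal variables.
\end{lemma}

\begin{proof}
The trigonometric polynomial $\mathsf f(\theta)=m^{-1}\sum_h(1-|h|/m)_+e^{ih\theta}$ takes values in $[0,1]$. By the Fej\'er--Riesz theorem there are real filters of length $m$ with squared gains $\mathsf f$ and $(1-\mathsf f)/(1+\omega m/n)$. Let $d(p)$ be the first filter plus the second delayed by $p(T+m)$ periods. Pieces with different delays do not interact at lags $|h|<T$. So at those lags the covariances are the Fourier coefficients of $(\omega m/n)l_pl_q\mathsf f$ if $p\ne q$, and of $(1+\omega m/n)\mathsf f+1-\mathsf f$ if $p=q$. These agree with \eqref{lf}.
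\end{proof}

From now on the design and $z$ are fixed as in Theorem \ref{T:est}(a), A1 holds and $\min(n,T)\ge C$. We use two standard facts on Gaussian vectors. The first is the Poincar\'e inequality, see Pisier (1986). If $Z\sim\mathcal N(0,\Sigma)$ and $f$ is locally Lipschitz and almost surely differentiable at $Z$, then for $k\ge2$
\begin{equation}\label{poinc}
\|f(Z)-Ef(Z)\|_k\le C_k\|\Sigma\|^{1/2}\,\big\||\nabla f(Z)|\big\|_k .
\end{equation}
The second is Price's (1958) formula. Let $(X,Y)$ be centred Gaussian, with fixed marginal laws and cross-covariance $\tau\Gamma$ under $E_\tau$. If $f$ is smooth with polynomially bounded derivatives, then
\begin{equation}\label{price}
E_\tau f-E_0f=\int_0^\tau\sum_{t,s}\Gamma_{ts}\,E_{\tau'}\frac{\partial^2f}{\partial X_t\partial Y_s}\,d\tau' .
\end{equation}

Let $\Lambda$ and $\Lambda^\circ$ be the covariance matrices of $\hat v$ and $v$, and let $\Lambda_{pq}$ be the $T\times T$ blocks of $\Lambda$. A kernel $\lambda_{pq}(h)\ge0$ is called symmetric if $\lambda_{pq}(h)=\lambda_{qp}(-h)$.

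\begin{lemma}\label{L:res}
There are symmetric kernels $\lambda'\le\lambda$, not depending on the design, such that
\[
|\Lambda_{pt,qs}|\le\lambda_{pq}(s-t),\qquad|(\Lambda-\Lambda^\circ)_{pt,qs}|\le\lambda'_{pq}(s-t)\le C\delta^2,
\]
and $\rho_{pq}=\sum_h\lambda_{pq}(h)$ satisfies $\sum_q\rho_{pq}\le C$. In particular $\|\Lambda_{pq}\|\le\rho_{pq}$ and $\|\Lambda\|\le C$. Moreover $\|\hat v_i-v_i\|_2\le C\delta$, any six distinct residuals have covariance matrix at least $cI$, and the nonzero eigenvalues of $\Lambda_{pp}$ are at least $c$.
\end{lemma}

\begin{proof}
We have $\hat v=Mv$, where $M=I-P$ and $P=P_0+\tilde x\tilde x'/\tilde x'\tilde x$. The entries of $P$ and $\Lambda^\circ$ are dominated by the symmetric kernels
\[
\pi_{pq}(h)=\frac{\mathbf 1(h=0)}n+\frac{\mathbf 1(p=q)}T+\frac CN,\qquad\lambda^\circ_{pq}(h)=L^2|\gamma_{pq}(h)|,
\]
both set to zero for $|h|\ge T$. Their sums over $(q,h)$ are bounded and $\pi\le C\delta^2$. A product of matrices is dominated by the convolution of their kernels, $(\pi*\lambda^\circ)_{pq}(h)=\sum_{r,k}\pi_{pr}(k)\lambda^\circ_{rq}(h-k)$. So we may take $\lambda'=\pi*\lambda^\circ+\lambda^\circ*\pi+\pi*\lambda^\circ*\pi$ and $\lambda=\lambda^\circ+\lambda'$.

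Since $cI\le\Lambda^\circ\le CI$, we have $\Lambda\ge cM$ and $E(\hat v_i-v_i)^2\le CP_{ii}\le C\delta^2$. A principal submatrix of $M$ of order six is at least $(1-6\max_iP_{ii})I$. Finally, let $J$ be the centring matrix of order $T$. Then
\[
M_{pp}=(1-1/n)J-\tilde x_p\tilde x_p'/\tilde x'\tilde x\ge(1-C/n)J,
\]
while $\Lambda_{pp}$ annihilates the constant vector.
\end{proof}

We now fix $p$ and $q$ and write $\lambda(h)=\lambda_{pq}(h)$ and $\zeta_{ts}=z_{pt}z_{qs}$. For $X,Y\in\mathbb R^T$, $|h|\le T-3$ and $0<\epsilon\le1$, define
\[
\hat A_h=\sum_t\zeta_{t,t+h}|X_tY_{t+h}|,\quad\hat B_h=\sum_tX_tY_{t+h},\quad\hat D_h=\epsilon+\sum_t|X_tY_{t+h}|,
\]
and $\hat a_h=\hat A_h/\hat D_h$, $\hat r_h=\hat B_h/\hat D_h$. Note that $|\hat a_h|\le C$ and $|\hat r_h|\le1$.

For $p\ne q$ and $0\le\tau\le1$, let $(X,Y)$ be Gaussian with marginal covariances $\Lambda_{pp}$, $\Lambda_{qq}$ and cross-covariance $\tau\Lambda_{pq}$. Its covariance matrix is a convex combination of those at $\tau=0$ and $\tau=1$. Hence it has norm at most $C$, and its principal submatrices of order six are at least $cI$. For $p=q$ we take $X=Y=\hat v_p$ and $\tau=1$.

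Let $A_h,B_h,D_h$ be the expectations of $\hat A_h,\hat B_h,\hat D_h$, and put $a_h=A_h/D_h$ and $r_h=B_h/D_h$. These depend on $\tau$, and $\bar a_h$ denotes $a_h$ at $\tau=1$. All these ratios are set to zero for $|h|>T-3$. Let
\[
F(X,Y)=\sum_h(\hat a_h-\bar a_h)\hat B_h,\qquad F_{pq}=F(\hat v_p,\hat v_q).
\]
The function $F$ is odd in $X$ and odd in $Y$, and $F_{pq}=F_{qp}$. The constant $\epsilon$ only serves to make $F$ regular. All bounds below are uniform in $\epsilon$ and $\tau$, and by dominated convergence $N^{-1}\sum_{p,q}F_{pq}\to\hat\Phi(z)-\bar\Phi(z)$ in $L^2$ as $\epsilon\to0$.

\begin{lemma}\label{L:mom}
We have $D_h\ge cT_h$ and $|r_h|\le C\lambda(h)$. For each $k\ge2$,
\begin{gather*}
\|\hat A_h-A_h\|_k+\|\hat B_h-B_h\|_k+\|\hat D_h-D_h\|_k\le CT_h^{1/2},\\
\|\hat a_h-a_h\|_k+\|\hat r_h-r_h\|_k\le CT_h^{-1/2}.
\end{gather*}
If $p\ne q$, then also $\|1/\hat D_h\|_{8/3}\le C/T_h$.
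\end{lemma}

\begin{proof}
The variances of the coordinates are bounded below. So $|X_t|$ and $|Y_s|$ both exceed a small constant with probability at least $1/2$, and $D_h\ge cT_h$. Also $|B_h|\le T_h\lambda(h)$. The first display follows from \eqref{poinc}. The second follows from
\[
\hat a_h-a_h=\{(\hat A_h-A_h)-\hat a_h(\hat D_h-D_h)\}/D_h
\]
and its analogue for $\hat r_h$.

For the last claim, form $R=\lfloor T_h/3\rfloor\ge T_h/5$ disjoint triples of terms of $\hat D_h$, with sums $S_1,\dots,S_R$. By convexity, $T_h/\hat D_h\le5R^{-1}\sum_jS_j^{-1}$. Each $S_j$ is at least $\prod_{k=1}^6|Z_k|^{1/3}$, where $Z_1,\dots,Z_6$ are distinct coordinates of $(X,Y)$. Their joint density at $y$ is at most $Ce^{-c|y|^2}$. Hence $ES_j^{-8/3}\le E\prod_k|Z_k|^{-8/9}\le C$.
\end{proof}

Put $d_t=\min(t,T+1-t)$ and $e_{ts}=\max(d_t,d_s)^{-1/2}$. Then
\begin{equation}\label{ets}
\sum_se_{ts}\le CT^{1/2},\qquad\sum_{t,s}e_{ts}^2\le\Big(\sum_td_t^{-1/2}\Big)^2\le CT .
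\end{equation}
Observe that $T_h\ge d_t$ whenever $t$ and $t+h$, or $t$ and $t-h$, both lie in $\{1,\dots,T\}$. The next lemma is the main step.

\begin{lemma}\label{L:mixed}
If $p\ne q$, then
\[
\frac{\partial^2F}{\partial X_t\partial Y_s}=a_{s-t}-\bar a_{s-t}+r_{s-t}(\zeta_{ts}-a_{s-t})\sgn(X_tY_s)+R_{ts},
\]
where $\|R_{ts}\|_{5/2}\le Ce_{ts}$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
U_h&=\sgn(X_t)|Y_{t+h}|(\zeta_{t,t+h}-\hat a_h),&W_h&=Y_{t+h}-\hat r_h\sgn(X_t)|Y_{t+h}|,\\
U_h'&=\sgn(Y_s)|X_{s-h}|(\zeta_{s-h,s}-\hat a_h),&W_h'&=X_{s-h}-\hat r_h\sgn(Y_s)|X_{s-h}|,
\end{align*}
with terms outside the sample equal to zero. The derivatives of $(\hat a_h,\hat r_h)$ are $(U_h,W_h)/\hat D_h$ with respect to $X_t$, and $(U_h',W_h')/\hat D_h$ with respect to $Y_s$. Therefore
\begin{equation}\label{first}
\frac{\partial F}{\partial X_t}=\sum_h\{(\hat a_h-\bar a_h)Y_{t+h}+\hat r_hU_h\}
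\end{equation}
and
\[
\frac{\partial^2F}{\partial X_t\partial Y_s}=\hat a_{s-t}-\bar a_{s-t}+\hat r_{s-t}(\zeta_{ts}-\hat a_{s-t})\sgn(X_tY_s)+\sum_h\frac{U_hW_h'+W_hU_h'}{\hat D_h}.
\]
Every lag that appears in the last display has $T_h\ge d=\max(d_t,d_s)$. By Lemma \ref{L:mom}, removing the hats outside the sum costs at most $Cd^{-1/2}$ in $L^{5/2}$.

In $U_hW_h'/\hat D_h$, replace $\hat a_h$ by $a_h$, $\hat r_h$ by $0$ and $\hat D_h$ by $D_h$. Use H\"older's inequality, with $1/\hat D_h$ in $L^{8/3}$ and the product of the other factors in $L^{40}$. By Lemma \ref{L:mom} the error has $L^{5/2}$ norm at most $C(T_h^{-3/2}+\lambda(h)/T_h)$. These errors add up to at most $Cd^{-1/2}$. What remains is $\sgn(X_t)$ times
\[
\sum_h\frac{\zeta_{t,t+h}-a_h}{D_h}\,|Y_{t+h}|X_{s-h}.
\]
This sum changes sign when $(X,Y)$ does, so its mean is zero. Each coordinate occurs in at most one term. By \eqref{poinc} its $L^{5/2}$ norm is at most $C(\sum_{T_h\ge d}T_h^{-2})^{1/2}\le Cd^{-1/2}$. The terms $W_hU_h'/\hat D_h$ are treated in the same way, with $X$ and $Y$ interchanged.
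\end{proof}

\begin{lemma}\label{L:mean}
$|\sum_{p,q}EF_{pq}|\le CnT^{1/2}$.
\end{lemma}

\begin{proof}
First let $p\ne q$. Formula \eqref{price} applies to $F$, $\hat A_h$ and $\hat D_h$. To see this, replace $|y|$ by $(y^2+\iota)^{1/2}$ and let $\iota\to0$. The mixed derivatives involve only the first derivative of this function. So they converge almost surely and, for fixed $\epsilon$, are dominated by a polynomial.

With a dot for the derivative in $\tau$,
\[
\frac d{d\tau}\sum_h(a_h-\bar a_h)B_h=\sum_h\{(a_h-\bar a_h)\dot B_h+r_h(\dot A_h-a_h\dot D_h)\}.
\]
By \eqref{price} and Lemma \ref{L:mixed}, the right side equals
\[
\sum_{t,s}\Lambda_{pt,qs}E_\tau\Big(\frac{\partial^2F}{\partial X_t\partial Y_s}-R_{ts}\Big).
\]
The sum $\sum_h(a_h-\bar a_h)B_h$ vanishes at $\tau=0$ and at $\tau=1$, and $E_0F=0$ because $F$ is odd in $Y$. Integrating over $\tau$ and using \eqref{ets},
\[
|EF_{pq}|\le C\sum_{t,s}\lambda(s-t)e_{ts}\le C\rho_{pq}\sum_td_t^{-1/2}\le C\rho_{pq}T^{1/2}.
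\]

Now let $p=q$. The variables $\Delta_h=\hat A_h-a_h\hat D_h$ and $\Delta_h'=\hat B_h-r_h\hat D_h$ have zero mean, and
\[
(\hat a_h-a_h)\hat B_h=r_h\Delta_h+\frac{\Delta_h\Delta_h'}{D_h}+\frac{(\hat a_h-a_h)\Delta_h'(D_h-\hat D_h)}{D_h}.
\]
By Lemma \ref{L:mom}, the mean of the right side is $\Cov(\Delta_h,\hat B_h)/D_h+O(\lambda(h)+T_h^{-1/2})$. For $h=0$ this is $O(1)$.

For $h\ne0$ we integrate by parts twice. For jointly Gaussian centred variables and smooth $f$,
\[
\Cov(f(Z_1,Z_2),Z_3Z_4)=\sum_{j,k=1}^2E(\partial_{jk}f)\Cov(Z_j,Z_3)\Cov(Z_k,Z_4).
\]
Take $(Z_1,\dots,Z_4)=(X_t,X_{t+h},X_s,X_{s+h})$, and let $f$ be $|Z_1Z_2|$ smoothed as above. The terms $E\partial_{11}f$ and $E\partial_{22}f$ stay bounded as $\iota\to0$. Indeed the density of $(Z_1,Z_2)$ at $y$ is at most $Ce^{-c|y|^2}$, and the second derivative of the smoothed absolute value is nonnegative with integral two. Also $E\partial_{12}f$ tends to $E\sgn(Z_1Z_2)$, which is $2/\pi$ times the arcsine of the correlation and hence $O(\lambda(h))$. So, with $k=s-t$,
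\begin{multline*}
|\Cov(|X_tX_{t+h}|,X_sX_{s+h})|\le C\lambda(k)\{\lambda(k+h)+\lambda(k-h)\}\\
+C\lambda(h)\{\lambda(k)^2+\lambda(k-h)\lambda(k+h)\}.
\end{multline*}
The right side has a bounded sum over $k$ and $h$. As there are $T_h$ values of $t$, we get $\sum_{h\ne0}|\Cov(\Delta_h,\hat B_h)|/D_h\le C$. Thus $|EF_{pp}|\le CT^{1/2}$, and summing over $p$ and $q$ finishes the proof.
\end{proof}

\begin{lemma}\label{L:variance}
$\Var(\sum_{p,q}F_{pq})\le CN^2\delta^2$.
\end{lemma}

\begin{proof}
Let $G_{ptq}(X,Y)$ be the derivative \eqref{first} for the pair $(p,q)$. When the arguments are omitted they are $(\hat v_p,\hat v_q)$. By symmetry and \eqref{poinc},
\begin{equation}\label{var1}
\Var\Big(\sum_{p,q}F_{pq}\Big)\le C\sum_{p,t}E\Big(\sum_qG_{ptq}\Big)^2 .
\end{equation}
We split the inner sum into three parts.

\emph{The own term.} By \eqref{first} and Lemma \ref{L:mom},
\[
\|G_{ptp}\|_2\le C\sum_h(T_h^{-1/2}+\lambda_{pp}(h))\le CT^{1/2}.
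\]
It contributes at most $CNT$ to \eqref{var1}.

\emph{The other terms, centred given $\hat v_p$.} Given $\hat v_p$, the remaining residuals are Gaussian with a covariance matrix of norm at most $C$. Apply \eqref{poinc} conditionally, and then Lemma \ref{L:mixed} at $\tau=1$, where $a_h=\bar a_h$. This gives
\[
E\Var\Big(\sum_{q\ne p}G_{ptq}\Bigm|\hat v_p\Big)\le C\sum_{q\ne p}\sum_s\{\lambda_{pq}(s-t)^2+e_{ts}^2\}.
\]
By \eqref{ets}, the sum over $p$ and $t$ is at most $C(N+n^2T)$.

\emph{The conditional means.} For $q\ne p$ write $\hat v_q=Z+Z^\perp$, where $Z=\Lambda_{qp}\Lambda_{pp}^+\hat v_p$, the superscript $+$ denotes the Moore--Penrose inverse, and $Z^\perp$ is independent of $\hat v_p$. By Lemma \ref{L:res}, $\|\Cov(Z)\|\le C\rho_{pq}^2$. Let $Z^*$ be a copy of $Z$ independent of everything else, and set
\[
Y(\theta)=Z^\perp+Z\sin\theta+Z^*\cos\theta,\qquad0\le\theta\le\pi/2 .
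\]
The pair $(\hat v_p,Y(\theta))$ has the interpolated law with $\tau=\sin\theta$, and $Y(\pi/2)=\hat v_q$. The vector $Y(0)$ is symmetric and independent of $\hat v_p$, and $G_{ptq}$ is odd in its second argument. Hence $E\{G_{ptq}(\hat v_p,Y(0))\mid\hat v_p\}=0$.

Almost surely, $\theta\mapsto G_{ptq}(\hat v_p,Y(\theta))$ is Lipschitz and each coordinate of $Y(\theta)$ has finitely many zeros. The chain rule and Minkowski's inequality give
\[
\|E(G_{ptq}\mid\hat v_p)\|_2\le\int_0^{\pi/2}\Big\|\sum_s\frac{\partial^2F}{\partial X_t\partial Y_s}(\hat v_p,Y(\theta))\,\dot Y_s(\theta)\Big\|_2d\theta,
\]
where $\dot Y(\theta)=Z\cos\theta-Z^*\sin\theta$ has the law of $Z$.

Insert Lemma \ref{L:mixed}. The coefficients $a_{s-t}-\bar a_{s-t}$ are nonrandom and bounded, so they contribute at most $CT^{1/2}\|\Cov(Z)\|^{1/2}\le C\rho_{pq}T^{1/2}$. For the rest we use $\|\dot Y_s(\theta)\|_{10}\le C\rho_{pq}$ and H\"older's inequality with exponents $5/2$ and $10$. This gives the bound
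\[
C\rho_{pq}\sum_s\{\lambda_{pq}(s-t)+e_{ts}\}\le C\rho_{pq}T^{1/2}.
\]
Since $\sum_q\rho_{pq}\le C$, the conditional means contribute at most $CNT$ to \eqref{var1}.

The total is at most $C(NT+n^2T)=CN^2(n^{-1}+T^{-1})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{} Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.

\bibitem{} Dantzig, G.B. (1940). On the non-existence of tests of ``Student's'' hypothesis having power functions independent of $\sigma$. \emph{Annals of Mathematical Statistics} 11, 186--192.

\bibitem{} Dom\'inguez, M.A. and I.N. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

\bibitem{} Driscoll, J.C. and A.C. Kraay (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Review of Economics and Statistics} 80, 549--560.

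\bibitem{} Giraitis, L., G. Kapetanios and Y. Li (2024). Regression modelling under general heterogeneity. Working Paper 983, School of Economics and Finance, Queen Mary University of London.

\bibitem{} Glejser, H. (1969). A new test for heteroskedasticity. \emph{Journal of the American Statistical Association} 64, 316--323.

\bibitem{} Hidalgo, J. and M. Schafgans (2021). Inference without smoothing for large panels with cross-sectional and temporal dependence. \emph{Journal of Econometrics} 223, 125--160. arXiv:2006.14409.

\bibitem{} Kiefer, N.M., T.J. Vogelsang and H. Bunzel (2000). Simple robust testing of regression hypotheses. \emph{Econometrica} 68, 695--714.

\bibitem{} Koenker, R. and G. Bassett (1982). Robust tests for heteroscedasticity based on regression quantiles. \emph{Econometrica} 50, 43--61.

\bibitem{} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.

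\bibitem{} P\"otscher, B.M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.

\bibitem{} P\"otscher, B.M. and D. Preinerstorfer (2018). Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics} 207, 406--431.

\bibitem{} Preinerstorfer, D. and B.M. P\"otscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.

\bibitem{} Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory} 4, 69--72.

\bibitem{} Robinson, P.M. (1998). Inference-without-smoothing in the presence of nonparametric autocorrelation. \emph{Econometrica} 66, 1163--1182.

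\bibitem{} Samarov, A.M. (1977). Lower bound for the risk of spectral density estimates. \emph{Problems of Information Transmission} 13.

\bibitem{} Zhao, Z. and X. Li (2013). Inference for modulated stationary processes. \emph{Bernoulli} 19, 205--227.

\end{thebibliography}

\end{document}
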